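# Linear-Size Formulations for Single-Employee Crew Rostering: A Sharp Coverage Gap of 4/3 Under Arc Fixing

Claude

*Autonomous unpublished manuscript*

The question of how far the flow model of Cappanera and Gallo for crew rostering can be tightened at linear size is studied. We consider one employee who may work at most $p$ consecutive days, has no preassigned activities or resource limits, and may rest before and after any activity. A linear formulation, possibly with additional variables, is built from the compatibility graph. Its gap is the worst ratio of its bound to the optimal coverage, over all nonnegative activity weights and all sets of arcs between service activities subsequently fixed to zero. We show that cover inequalities on three activities can be built into a graph with at most twice as many arcs, which gives a gap of at most $4/3$. This is optimal at linear size: in the worst case, any smaller constant gap requires $\Omega(\sqrt{\log p})$ inequalities per arc. If no arcs may be fixed, the same lower bound holds below $5/4$. Finally, we construct formulations with gap $1+\varepsilon$ and only $(\varepsilon^{-1}\log p)^{O(\log\log p)}$ inequalities per arc, against $O(p)$ for the standard exact formulation.

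*Subject classifications:* transportation, scheduling, personnel: crew rostering; programming, integer: valid inequalities, extended formulations.

## 1. Introduction

The trade-off between the size and the strength of linear programming (LP) formulations for crew rostering is investigated. In the model of Cappanera and Gallo (2004), the schedule of each employee is a path in an acyclic graph with arc set $E$, and the number or total length of the covered activities is maximized. A central requirement is the *working days constraint*: no employee may work more than $p$ days in a row.

Cappanera and Gallo strengthen this constraint by cover inequalities, which exclude sequences of activities that are too long. Covers of two activities are handled *implicitly*, by deleting an arc in a preprocessing phase, and this greatly reduces their solution times on the hardest instances. They remark that longer covers cannot be handled implicitly, and leave the use of a larger pool of inequalities to future work. It is natural to ask how much can be gained by any combination of cuts, graph transformations, and new variables that keeps the size of the model in $O(|E|)$.

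An exact formulation of size $O(p|E|)$ is obtained by adding a day counter to the nodes (Martin et al. 1990, Côté et al. 2007). Strong formulations for related personnel problems have been studied by Felici and Gentile (2004), Breugem et al. (2018), and Balakrishnan et al. (2022). These works analyze particular formulations. Lower bounds that apply to all formulations rest on the factorization method of Yannakakis (1991), extended to approximations by Braun et al. (2015) and Chan et al. (2016). The closest results of this kind concern spanning trees. Pokutta (2026) shows that $3/2$ is the best ratio attainable by *symmetric* formulations of subcubic size, and Pelleriti and Pokutta (2026) obtain a superquadratic bound for *exact* formulations by summing over scales. Our lower bound assumes neither symmetry nor exactness. We know of no earlier threshold of this type for rostering.

The paper is organized as follows. In §2, the model and the measure of strength are defined. In §3, covers of three activities are treated implicitly. In §4, the resulting gap is shown to be optimal at linear size. In §5, nearly exact formulations of slightly larger size are constructed. Conclusions are drawn in §6.

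The main contribution is the sharp value $4/3$. It holds for one employee under the working days constraint alone, when rest is always allowed and arcs may be fixed to zero after the formulation is built. Table 1 summarizes the results in this setting.

**Table 1.** Size and worst-case gap.

| Formulation | Inequalities per arc of $E$ | Gap |
|---|---|---|
| Flow model | $O(1)$ | at most $2$ |
| With preprocessing | $O(1)$ | at most $3/2$ |
| With all lifted covers as well | unrestricted | tends to $3/2$ as $p\to\infty$ |
| Theorem 1 | at most $2$ | at most $4/3$ |
| Any formulation (Theorem 2) | $\Omega(\sqrt{\log p})$ needed | any constant below $4/3$ |
| Theorem 3 | $(\varepsilon^{-1}\log p)^{O(\log\log p)}$ | at most $1+\varepsilon$ |

## 2. The Model

An instance consists of days $1,\dots,m$, a limit $p$, and the following sets:

- $V$, the *service activities*. Activity $v$ occupies days $s_v,\dots,t_v$ and has length $l_v=t_v-s_v+1\le p$.
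- $C$, the *connections*. These are pairs $(u,v)$ with $s_v=t_u+1$ that may be worked in succession.

The graph $G$ has one arc for each service activity and one rest arc for each day. The origin and destination act as rest days $0$ and $m+1$. A compatibility arc joins an item ending on day $t$ to an item beginning on day $t+1$ whenever at least one of them is a rest day, or the pair is a connection. Thus $|E|=2m+1+3|V|+|C|$.

A *route* is a path from the origin to the destination. A *block* of a route is a maximal sequence of service activities with no rest between them. A *roster* is a route whose blocks all span at most $p$ days. Rosters are the integer points of the set $P_1\cap P_3$ of Cappanera and Gallo, in the case where rest is always allowed and nothing is preassigned. To *cancel* an activity of a route is to replace it by rest days. This gives another route and creates no new connection.

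**Definition 1.** A *formulation* is a system of linear equations and inequalities, in the arc variables $x\in\mathbb R^E$ and any additional variables, such that the incidence vector of every roster extends to a solution. Its *size* is its number of inequalities, including sign constraints.

For $w\in\mathbb R_+^V$ and $D\subseteq C$, let $\mathrm{LP}(w,D)$ be the supremum of $\sum_v w_vx_v$ over solutions with $x_e=0$ for all $e\in D$. Let $\mathrm{OPT}(w,D)$ be the largest weight of a roster that avoids $D$.

**Definition 2.** A formulation has *gap* at most $\rho$ if $\mathrm{LP}(w,D)\le\rho\,\mathrm{OPT}(w,D)$ for all $w$ and $D$. It has *root gap* at most $\rho$ if this holds for all $w$ and $D=\varnothing$.

The choices $w_v=1$ and $w_v=l_v$ give the two objectives of Cappanera and Gallo. The set $D$ represents connections excluded after the model is built, for example by branching. The formulation may depend on the instance in any way, but not on $w$ or $D$.

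We call a formulation *$\rho$-roundable* if, for each solution $x$, there is a random roster that uses only connections with $x_e>0$ and contains each $v$ with probability between $x_v/\rho$ and $x_v$. Taking expectations shows that such a formulation has gap at most $\rho$.

Roundability also applies to several employees linked only by the capacity constraints $\sum_h x_v^h\le c_v$. Rounding each employee separately respects these constraints in expectation. The LP bound is therefore at most $\rho$ times the bound obtained by column generation over all rosters.

## 3. Implicit Valid Inequalities

A *cover* is a sequence $c$ of service activities, joined by connections, that spans a window of exactly $p+1$ days. Inequality (10) of Cappanera and Gallo is
$$\sum_{v\in c}x_v\le |c|-1.$$
Its lifted version, their (21), adds to the left side every other activity that occupies the same days of the window as some member of $c$. Their constraint (5) requires at least one unit of rest in each window of $p+1$ days. Their preprocessing deletes the connections $(u,v)$ with $l_u+l_v>p$.

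Call a route *$k$-feasible* if any $k$ or fewer consecutive activities of a block span at most $p$ days.

**Lemma 1.** *If every solution $x$ of a formulation is a convex combination of $k$-feasible routes, then the formulation is $(k+1)/k$-roundable.*

**Proof.** Draw a route from the combination and number its service activities in order. Cancel those in a uniformly random residue class modulo $k+1$. Each remaining block consists of at most $k$ consecutive activities of an original block, so the result is a roster. It contains $v$ with probability $x_vk/(k+1)$. □

The flow model thus has gap at most $2$, and preprocessing lowers this bound to $3/2$. The remaining cover inequalities do not improve the constant.

**Proposition 1.** *For every $p\ge2$ there is an instance on which the preprocessed flow model, with the window constraints and all cover and lifted cover inequalities, has root gap at least $3(p-1)/(2p-1)$. Unit weights suffice.*

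**Proof.** Let $m=2p-1$. For $a=1,\dots,p-1$, take activities $X_a$ on days $p-a,\dots,p-1$, $Y_a$ on day $p$, and $Z_a$ on days $p+1,\dots,2p-a$. The connections are $(X_a,Y_a)$ and $(Y_a,Z_a)$, and all survive preprocessing. The only routes with three activities are $X_aY_aZ_a$. They span $p+1$ days, so the optimum is $2$.

Send flow $2/(2p-1)$ along each of these routes, and $1/(2p-1)$ along the all-rest route. Route $a$ has $|a-a'|$ rest days in the window starting on day $p-a'$. Each window of the horizon therefore contains at least
$$\frac{2(p-2)+(p+1)}{2p-1}\ge1$$
units of rest.

The only covers are $X_aY_aZ_a$. The lifted inequality for such a cover involves $(p-a)+(p-1)+a=2p-1$ activities, so its left side equals $2$. The flow is thus feasible, and its value is $6(p-1)/(2p-1)$. □

Arc deletion alone cannot in general remove covers of three activities, but node splitting can. The construction resembles the waiting arcs of time-space networks (Kliewer et al. 2006), with length in place of time.

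**Theorem 1.** *For every instance there is an acyclic graph with at most $|E|+|C|$ arcs whose origin-destination paths correspond one-to-one to the 3-feasible routes. Its flow formulation has size at most $2|E|$ and is $4/3$-roundable.*

**Proof.** Apply the preprocessing. For each $v\in V$, let $\Lambda_v$ consist of $0$ and the lengths $l_u$ over the remaining connections $(u,v)$. Replace the arc of $v$ and its two ends by nodes $v_\lambda$, $\lambda\in\Lambda_v$, joined into a directed chain in increasing order of $\lambda$.

Regard a rest day as having length $0$. An arc from a predecessor of length $\lambda$ now enters $v_\lambda$. An arc to a successor of length $\mu$ leaves from the last node $v_\lambda$ with $\lambda+l_v+\mu\le p$. Such a node exists because $\lambda=0$ qualifies.

A path can go from a predecessor of length $\lambda$ to a successor of length $\mu$ exactly when $\lambda+l_v+\mu\le p$, and then in only one way. This proves the correspondence.

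The chain of $v$ has no more arcs than there are connections entering $v$, which gives the count. Define $x_v$ as the total flow entering the chain. The only inequalities are the sign constraints on the arcs. Flow decomposition and Lemma 1 complete the proof. □

For example, let $p=6$, as in the experiments of Cappanera and Gallo. All their working days inequalities together can leave a gap of $15/11$. The graph of Theorem 1 guarantees the smaller value $4/3$ without any explicit cut.

## 4. A Lower Bound for All Formulations

We now show that Theorem 1 cannot be improved at linear size. A formulation with smaller gap yields a nonnegative factorization of a partially specified matrix. We construct a linear functional that is large on this matrix and small on each term of the factorization.

This is a variant of the hyperplane separation method (see Rothvoss 2017). The use of a random scale is borrowed from lower bounds for the greater-than function (Viola 2015, Braverman and Weinstein 2016). The additional difficulties here are that one inequality may serve many connections, and that a term may be arbitrarily large on the unspecified entries.

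Fix $0\le\varepsilon<1$. In this section, implied constants depend only on $\varepsilon$. We write $\mathbf 1[\cdot]$ for an indicator and $z_+=\max\{z,0\}$. Norms of arrays are entrywise.

**Lemma 2.** *There are an integer $K\ge2$, a number $\eta>0$, and a function $\theta(f,h,k)$, defined for $f,h\in\{0,\dots,K\}$ and $k\in\{1,\dots,K\}$, that vanishes for $h>f$ and satisfies the following.*

(a) *The average of $\theta$ over $h$ is at most $-\eta$ for each $(f,k)$. Its average over $f$ is at most $-\eta$ for each $(h,k)$.*

(b) *$\sum_k\theta(f,h,k)\le0$ for each $(f,h)$.*

(c) *The average $\gamma$ over $(f,h)$ of $\sum_k\theta(f,h,k)\,(\varepsilon+\mathbf 1[h<k\le f])$ is positive.*

**Proof.** Take $K\ge4/(1-\varepsilon)$ and set
$$\theta_0=\mathbf 1[1\le h<f,\ k=h+1]-\mathbf 1[k=h\le f]-(K-h)\,\mathbf 1[f=h,\ k=h+1].$$
In a sum over $h$, or over $k$, any contribution of the first term is cancelled by the second. In a sum over $f$, it is cancelled by the third. All three sums are therefore nonpositive.

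Let $T=K(K+1)/2$. The three terms have total masses $T-K$, $T$, and $T$. The condition $h<k\le f$ holds on the support of the first term and fails on the other two. Hence
$$\sum_{f,h,k}\theta_0\,(\varepsilon+\mathbf 1[h<k\le f])=T(1-\varepsilon)-K(1+\varepsilon)>0.$$
For sufficiently small $\eta>0$, the function $\theta=\theta_0-(K+1)\eta\,\mathbf 1[h\le f]$ has all the required properties. □

Let $f_1,\dots,f_q,h_1,\dots,h_q$ be independent and uniform on $\{0,\dots,K\}$. For a nonnegative $q\times q\times K$ array $\alpha$, define
$$\Theta(\alpha)=\sum_{i,j,k}\alpha_{ijk}\,\theta(f_i,h_j,k).$$

We use the following form of hypercontractivity (O'Donnell 2014, Chapter 10). If $W$ is a sum of functions, each depending on at most two of these variables, then for every integer $r\ge1$,
$$\mathbb E W^{2r}\le c_{r,K}\,(\mathbb E W^2)^r,\tag{1}$$
where $c_{r,K}$ does not depend on $q$ or $W$.

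For a matrix $z\in[0,1]^{q\times q}$, put
$$\Phi(z)=\frac{1+\|z\|_2^2}{1+\|z\|_1}\in(0,1].$$

**Lemma 3.** *Let $\alpha$ have entries in $[0,1]$. Let $\alpha_1,\dots,\alpha_K$ be its $q\times q$ slices, and let $\bar\alpha$ be their average. Then*
$$\mathbb E\,\Theta(\alpha)_+^2=O\Big(\frac1K\sum_k\Phi(\alpha_k)-\Phi(\bar\alpha)\Big).$$

**Proof.** We first bound the moments of $\Theta(\alpha)$. We may assume that $M=\|\alpha\|_1>0$. Put $\mu_{ij}=\sum_k\alpha_{ijk}$, with row sums $\mu_{i\cdot}$ and column sums $\mu_{\cdot j}$, and let $\Theta_{ij}=\sum_k\alpha_{ijk}\theta(f_i,h_j,k)$. Define
$$W_{ij}=\begin{cases}\Theta_{ij}-\mathbb E[\Theta_{ij}\mid f_i]&\text{if }\mu_{i\cdot}\ge\mu_{\cdot j},\\ \Theta_{ij}-\mathbb E[\Theta_{ij}\mid h_j]&\text{otherwise,}\end{cases}\qquad W=\sum_{i,j}W_{ij}.$$
By Lemma 2(a), $\Theta(\alpha)\le W-\eta M$.

Consider the terms of the first type. Given all the $f_i$, they have mean zero, and terms in different columns are independent. Also $|W_{ij}|=O(\mu_{ij})$. Up to a constant factor, the second moment of their sum is thus at most
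$$\sum_j\Big(\sum_{i:\,\mu_{i\cdot}\ge\mu_{\cdot j}}\mu_{ij}\Big)^2\le\sum_{i,j:\,\mu_{i\cdot}\ge\mu_{\cdot j}}\mu_{ij}\mu_{\cdot j}\le\sum_{i,j}\mu_{ij}\sqrt{\mu_{i\cdot}\mu_{\cdot j}}\le\|\mu\|_2M.$$
The second type is symmetric, so $\mathbb EW^2=O(\|\alpha\|_2M)$.

Since $(W-\eta M)_+\le W^2/(4\eta M)$, inequality (1) with $r=4$ gives
$$\mathbb E\,\Theta(\alpha)_+^4=O(\|\alpha\|_2^4).\tag{2}$$
Since $\|\alpha\|_2\le\sqrt M$, inequality (1) with $r=8$ gives $\mathbb EW^{16}=O(M^{12})$. By Markov's inequality,
$$\Pr[\Theta(\alpha)>0]=O\big((1+M)^{-4}\big).\tag{3}$$

Next, let $\alpha'_{ijk}=\alpha_{ijk}-\min_{k'}\alpha_{ijk'}$. Lemma 2(b) gives $\Theta(\alpha)\le\Theta(\alpha')$. Apply the Cauchy–Schwarz inequality, then (2) to $\alpha'$ and (3) to $\alpha$:
$$\mathbb E\,\Theta(\alpha)_+^2\le\sqrt{\mathbb E\,\Theta(\alpha')_+^4\cdot\Pr[\Theta(\alpha)>0]}=O\left(\frac{\sum_k\|\alpha_k-\bar\alpha\|_2^2}{(1+M)^2}\right).\tag{4}$$
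Here we used $\alpha'_{ijk}\le2\max_{k'}|\alpha_{ijk'}-\bar\alpha_{ij}|$.

It remains to compare (4) with $\Phi$. Put $\sigma_k=1+\|\alpha_k\|_1$. The average of these numbers is $\bar\sigma=1+\|\bar\alpha\|_1\le1+M$. Define
$$d_k=(d_k^0,d_k')=\frac{(1,\alpha_k)}{\sigma_k}-\frac{(1,\bar\alpha)}{\bar\sigma}.$$
Expanding the squares gives
$$\frac1K\sum_k\sigma_k\|d_k\|_2^2=\frac1K\sum_k\Phi(\alpha_k)-\Phi(\bar\alpha).$$
Moreover, $\alpha_k-\bar\alpha=\sigma_k(d_k'-d_k^0\bar\alpha)$. Using $\sigma_k\le K\bar\sigma$ and $1+\|\bar\alpha\|_2^2\le\bar\sigma$, we obtain
$$\|\alpha_k-\bar\alpha\|_2^2\le\sigma_k^2(1+\|\bar\alpha\|_2^2)\|d_k\|_2^2\le K\bar\sigma^2\sigma_k\|d_k\|_2^2.$$
Substitution in (4) proves the lemma. □

**Lemma 4.** *Let $n,q\ge1$ and $L=K^n$. Suppose that nonnegative functions $\beta_r,\alpha_r$ satisfy*
$$\sum_{r=1}^R\beta_r(F,H)\,\alpha_r(i,j,a)=\varepsilon+\mathbf 1[H_j<a\le F_i]\tag{5}$$
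*for all $F,H\in\{0,\dots,L\}^q$, all $a\in\{1,\dots,L\}$, and all pairs $(i,j)$ with $H_j\le F_i$. Then $R=\Omega(q^2\sqrt n)$.*

**Proof.** Choose $\ell\in\{0,\dots,n-1\}$ uniformly. Split $\{1,\dots,L\}$ into $K^\ell$ equal intervals and choose one of them, $I=(z,z+Kb]$, uniformly. Its $K$ parts are $I_k=(z+(k-1)b,\,z+kb]$. Independently draw the $f_i,h_j$ as above, and set
$$F_i=z+bf_i,\qquad H_j=z+bh_j.$$
Call $(i,j)$ *open* if $H_j\le F_i$, that is, if $h_j\le f_i$.

For a function $\alpha(i,j,a)$, let $\alpha^I_{ijk}$ be its average over $a\in I_k$. For $a\in I_k$, the condition $H_j<a\le F_i$ is equivalent to $h_j<k\le f_i$. Since $\theta$ vanishes on pairs that are not open, (5) and Lemma 2(c) give
$$\sum_{r=1}^R\mathbb E\big[\beta_r(F,H)\,\Theta(\alpha_r^I)\big]=\gamma q^2.\tag{6}$$
We show that each term on the left is at most $O(1/\sqrt n)$.

First let $\alpha$ be any function with values in $[0,1]$. For each interval of level $\ell$, evaluate $\Phi$ at the matrix of averages of $\alpha$ on that interval, and let $\Phi_\ell$ be the mean of these values. Lemma 3 gives
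$$\mathbb E\,\Theta(\alpha^I)_+^2=O\Big(\frac1n\sum_{\ell=0}^{n-1}(\Phi_{\ell+1}-\Phi_\ell)\Big)=O(1/n).\tag{7}$$

Now fix a term $\beta\alpha$ of (5). Order the pairs $(i,j)$ by nonincreasing $\max_a\alpha(i,j,a)$, and let $A_t$ be this maximum for the $t$th pair. Let $\tau$ be the position of the first open pair. If there is none, or if $A_\tau=0$, then $\Theta(\alpha^I)=0$.

For $A_t>0$, obtain $\alpha^{(t)}$ from $\alpha/A_t$ by setting it to zero on the first $t-1$ pairs. Its values lie in $[0,1]$. On the event $\tau=t$, we have $\Theta(\alpha^I)=A_t\Theta((\alpha^{(t)})^I)$. On the same event, (5) for the $t$th pair gives $\beta A_t\le2$. By Cauchy–Schwarz and (7),
$$\mathbb E[\beta\,\Theta(\alpha^I)]\le2\sum_{t:A_t>0}\mathbb E\big[\mathbf 1[\tau=t]\,\Theta((\alpha^{(t)})^I)_+\big]\le O(n^{-1/2})\sum_t\sqrt{\Pr[\tau=t]}.$$

The first $t-1$ pairs meet at least $\sqrt{t-1}$ rows or at least $\sqrt{t-1}$ columns. A pair is open whenever $f_i=K$ or $h_j=0$. Therefore
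$$\Pr[\tau=t]\le\Big(\frac K{K+1}\Big)^{\sqrt{t-1}},$$
and the last sum is $O(1)$. Together with (6), this proves the lemma. □

**Theorem 2.**

(a) *For every $1\le\rho<4/3$ there is $c>0$ such that, for all sufficiently large $p$, there are arbitrarily large instances on which every formulation with gap at most $\rho$ has size at least $c|E|\sqrt{\log p}$.*

(b) *The same holds for root gap at most $\rho$, for every $1\le\rho<5/4$.*

*Both statements need only weights in $\{0,1\}$.*

**Proof.** (a) Put $\varepsilon=3\rho-3$. Let $L=K^n$ be the largest power of $K$ not exceeding $p-4$. Take any $q\ge p$, and let $m=2p$. For $1\le i,j\le q$ and $1\le a\le L$, introduce the activities

- $X_{ai}$, of length $a$, ending on day $p$;
- $Y_i$, on day $p+1$;
- $Y'_j$, on day $p+2$;
- $Z_{ja}$, of length $p-2-a$, beginning on day $p+3$.

The connections are all pairs $(X_{ai},Y_i)$, $(Y_i,Y'_j)$, and $(Y'_j,Z_{ja})$. Then $|E|=O(q^2)$. The route $X_{ai}Y_iY'_jZ_{ja'}$ is a roster exactly when $a\le a'$.

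Given $F,H\in\{0,\dots,L\}^q$, give weight $1$ to all $Y_i$ and $Y'_j$, and set
$$w(X_{ai})=\mathbf 1[a>F_i],\qquad w(Z_{ja})=\mathbf 1[a\le H_j],\qquad D=\{(Y_i,Y'_j):H_j>F_i\}.$$
A route contains at most one activity of each of the four kinds. If it has weight $4$ and avoids $D$, it is $X_{ai}Y_iY'_jZ_{ja'}$ with $a>F_i\ge H_j\ge a'$, and so it is not a roster. Hence $\mathrm{OPT}(w,D)\le3$.

Take a formulation of size $R$ and gap at most $\rho$. With $D$ fixed to zero it remains feasible, because it contains the all-rest roster, and its value is at most $3\rho$. By LP duality, $3\rho-\sum_vw_vx_v$ is a nonnegative combination of the constant $1$ and the $R$ slacks, at every solution that vanishes on $D$. Call the coefficients $\beta_r(F,H)$.

For each $(i,j,a)$, fix one solution extending the roster $X_{ai}Y_iY'_jZ_{ja}$. Let $\alpha_r(i,j,a)$ be its slacks, together with the constant $1$. If $H_j\le F_i$, this roster avoids $D$ and has weight $3-\mathbf 1[H_j<a\le F_i]$. Thus (5) holds with $R+1$ terms. Lemma 4 gives $R+1=\Omega(q^2\sqrt n)=\Omega(|E|\sqrt{\log p})$.

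(b) Move each $Y'_j$ one day later, and remove the first day of each $Z_{ja}$. Replace the connection $(Y_i,Y'_j)$ by an activity $Y''_{ij}$ on day $p+2$, connected from $Y_i$ and to $Y'_j$. Give it weight $\mathbf 1[H_j\le F_i]$, keep the other weights, and take $D=\varnothing$.

The same reasoning gives $\mathrm{OPT}\le4$. For $H_j\le F_i$, the roster $X_{ai}Y_iY''_{ij}Y'_jZ_{ja}$ has weight $4-\mathbf 1[H_j<a\le F_i]$. The argument now applies with $\varepsilon=4\rho-4$. □

**Corollary 1.** *The least $\rho$ for which all instances have formulations of gap at most $\rho$ and size $O(|E|)$, with a constant independent of $p$, is $4/3$. In particular, no formulations of that size have only convex combinations of 4-feasible routes as solutions on all instances.*

**Proof.** Combine Theorems 1 and 2(a). Formulations as in the second statement would have gap at most $5/4$ by Lemma 1. □

The lower bound also applies to the flight time constraints of Cappanera and Gallo, even when $p$ is small.

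**Corollary 2.** *Fix $p\ge5$, and require in addition that a roster have total flight time at most an integer $r$. Then Theorem 2 holds with $r$ in place of $p$, on instances with at most five days, one-day activities, and integer flight times.*

**Proof.** Build the instances of Theorem 2 with limit $r$. Turn the length of each activity into its flight time, and place each kind of activity on a single day, in the same order. The bound on $\mathrm{OPT}$ and the rosters used in the proof are unchanged. □

## 5. Lifting the Formulation

One might expect that a gap close to $1$ requires nearly all $p$ values of the day counter. We show that far fewer variables suffice. Each arc will carry a short linear encoding of the distribution of the day on which the current block began.

Two ideas from complexity theory are used: comparing integers by testing prefixes for equality (Nisan 1993), and reading a low-degree polynomial along a random line (Beaver and Feigenbaum 1990, Babai et al. 1991). The essential point is that property (ii) below holds at every feasible point, including those that encode no distribution. Logarithms are to base 2.

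**Lemma 5.** *Let $n\ge2$, $P=2^n$, and $0<\delta<1$. There is a cone $\mathcal K$, defined by $(n/\delta)^{O(\log n)}$ nonnegative variables and homogeneous equations, with a distinguished coordinate $|y|$. There are also points $y^a\in\mathcal K$ with $|y^a|=1$, and linear functions $L_f$, for $a,f\in\mathbb Z$, such that for all $y\in\mathcal K$:*

(i) $L_{f+P}(y)=L_f(y)+|y|$;

(ii) $L_f(y)-L_g(y)\ge-\delta|y|$ *whenever* $g\le f$;

(iii) $L_f(y^a)-L_g(y^a)\ge1-\delta$ *whenever* $g\le a<f$.

**Proof.** Let $d=\lceil\log n\rceil$. Choose a prime $q=O(dn/\delta)$ with $d/(q-1)\le\delta/n$. Choose distinct points $z_1,\dots,z_n\in\{0,1\}^d$. Let $\chi_j$ be the multilinear polynomial over $\mathbb F_q$ that equals $1$ at $z_j$ and $0$ at the other points of $\{0,1\}^d$. For a binary string $u$ of length $j\ge1$ and $\xi\in\mathbb F_q^d$, put
$$\varphi_u=\sum_{k\le j}u_k\chi_k,\qquad\pi_{u,\xi}(\lambda)=\varphi_u\big(z_j+\lambda(\xi-z_j)\big).$$
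Then $\pi_{u,\xi}$ has degree at most $d$, with $\pi_{u,\xi}(0)=u_j$ and $\pi_{u,\xi}(1)=\varphi_u(\xi)$.

The variables are $|y|$ and, for each $1\le j\le n$ and each $\xi$, a nonnegative measure $y_{j,\xi}$ on the univariate polynomials $\pi$ of degree at most $d$. We impose two families of linear equations.

(A) For $\lambda\ne0$, the image of $y_{j,\xi}$ under $\pi\mapsto\pi(\lambda)$ equals the image of $y_{j,\,z_j+\lambda(\xi-z_j)}$ under $\pi\mapsto\pi(1)$.

(B) The image of $y_{j,\xi}$ under $\pi\mapsto\pi(1)-\pi(0)\chi_j(\xi)$ equals the image of $y_{j-1,\xi}$ under $\pi\mapsto\pi(1)$. For $j=1$, it equals the point mass $|y|$ at $0$.

There are $O(nq^{2d+1})$ variables and equations, as required. By (B), every measure has total mass $|y|$.

Define $y^a$ by letting $y^a_{j,\xi}$ be the unit mass at $\pi_{u,\xi}$, where $u$ consists of the $j$ leading bits of the $n$-bit number $a\bmod P$. This point satisfies (A) and (B).

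For a string $u$ of length $j\ge1$, let $J_u(y)$ be the average over $\xi$ of $y_{j,\xi}(\pi_{u,\xi})$. For the empty string, let $J_\varnothing(y)=|y|$. We claim that, for $u$ of length $j<n$,
$$J_{u0}+J_{u1}\le J_u+(\delta/n)|y|.\tag{8}$$
The polynomials $\pi_{u0,\xi}$ and $\pi_{u1,\xi}$ differ at $0$, which settles the case $j=0$. For $j\ge1$, the map in (B) sends both to $\varphi_u(\xi)$. Hence, for each $\lambda\ne0$,
$$J_{u0}+J_{u1}\le\mathbb E_\xi\,y_{j,\xi}\{\pi:\pi(1)=\varphi_u(\xi)\}=\mathbb E_\xi\,y_{j,\xi}\{\pi:\pi(\lambda)=\pi_{u,\xi}(\lambda)\}.$$
The equality follows from (A), since $\xi\mapsto z_j+\lambda(\xi-z_j)$ is a bijection. Now average over $\lambda$. A polynomial other than $\pi_{u,\xi}$ agrees with it on at most $d$ of the $q-1$ values, and (8) follows.

For $0\le f<P$, with bits $f_1,\dots,f_n$ from the most significant, define
$$L_f=\sum_{j:f_j=1}J_{f_1\dots f_{j-1}0}.$$
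Extend this to all integers by (i). For $0\le g<P$ and $0\le j\le n$, summing (8) along the prefixes of $g$ gives
$$\sum_{k>j:\,g_k=1}J_{g_1\dots g_{k-1}0}\le J_{g_1\dots g_j}+\delta|y|.\tag{9}$$

If $0\le g<f<P$, let $j$ be their first differing bit. The terms before position $j$ coincide, and $L_f$ has the additional term $J_{g_1\dots g_j}$. So (9) gives (ii) within one period. With $j=0$, (9) gives $0\le L_g\le(1+\delta)|y|$. Together with (i), this gives (ii) across different periods.

Finally, $J_u(y^a)=1$ if $u$ is a prefix of $a\bmod P$. Otherwise $J_u(y^a)\le d/q\le\delta/n$, because distinct polynomials of degree at most $d$ agree on at most a fraction $d/q$ of $\mathbb F_q^d$. It follows that $N_f\le L_f(y^a)\le N_f+\delta$, where
$$N_f=\lfloor f/P\rfloor+\mathbf 1[a\bmod P<f\bmod P].$$
The difference $N_f-N_g$ counts the integers in $[g,f)$ congruent to $a$ modulo $P$. This proves (iii). □

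**Theorem 3.** *For $p\ge4$ and $0<\varepsilon\le1$, every instance of §2 has a $(1+\varepsilon)$-roundable formulation with $|E|\,(\varepsilon^{-1}\log p)^{O(\log\log p)}$ variables, equations, and inequalities.*

**Proof.** Apply Lemma 5 with $n=\lceil\log(p+1)\rceil$ and $\delta=\varepsilon/8$. Require $x$ to be a unit flow in $G$. Each compatibility arc $e$ that enters or leaves a service activity receives a vector $y_e\in\mathcal K$ with $|y_e|=x_e$. For each $v\in V$, require
$$\sum_{e\text{ entering }v}y_e=\sum_{e\text{ leaving }v}y_e=:y_v,\qquad L_{s_v+1}(y_v)-L_{t_v+1-p}(y_v)\ge(1-\delta)x_v.\tag{10}$$

Given a roster, put $y^a$ on the compatibility arcs into, within, and out of each block that begins on day $a$, and put $0$ elsewhere. Every $v$ in that block has $t_v+1-p\le a\le s_v$, so (10) follows from (iii). The system is thus a formulation of the stated size.

Now take any solution. We first attach labels to the arcs that carry a vector. Let such an arc $e$ lead from day $b-1$ to day $b$. For $b-p\le f\le b$, set
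$$\Psi_e(f)=\min\Big\{x_e,\ \max_{b-p\le g\le f}\big(L_g(y_e)-L_{b-p}(y_e)\big)\Big\}.$$
Put $\Psi_e(f)=0$ for $f<b-p$, and $\Psi_e(f)=x_e$ for $f>b$. This nondecreasing function defines a measure of total mass $x_e$ on the labels $b-p,\dots,b$, in which the labels below $f$ have mass $\Psi_e(f)$.

For $b-p\le f\le b$, properties (i) and (ii) give $L_f(y_e)-L_{b-p}(y_e)\le(1+\delta)x_e$. With one more use of (ii), we obtain
$$\big|\Psi_e(f)-L_f(y_e)+L_{b-p}(y_e)\big|\le\delta x_e.\tag{11}$$

Fix $v$ with $x_v>0$. Let $\Psi_{\rm in}$ and $\Psi_{\rm out}$ be the sums of $\Psi_e$ over its entering and leaving arcs. We claim that
$$\Psi_{\rm in}(f)\le\Psi_{\rm out}(f)+4\delta x_v\quad\text{for all }f.\tag{12}$$
Put $g_0=s_v-p$ and $g_1=t_v+1-p$, so that $g_0<g_1\le s_v$. Evaluating at $y_v$, we have
$$x_v=(L_{g_0+P}-L_{s_v+1})+(L_{s_v+1}-L_{g_1})+(L_{g_1}-L_{g_0}).$$
Since $P\ge p+1$, property (ii) and (10) imply $L_{g_1}-L_{g_0}\le2\delta x_v$. There are three cases, each of which uses (11).

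- If $g_1\le f\le s_v$, then $\Psi_{\rm in}(f)-\Psi_{\rm out}(f)\le L_{g_1}-L_{g_0}+2\delta x_v\le4\delta x_v$.
- If $f<g_1$, then $\Psi_{\rm in}(f)\le\Psi_{\rm in}(g_1)\le3\delta x_v$.
- If $f>s_v$, then $\Psi_{\rm out}(f)\ge\Psi_{\rm out}(s_v+1)\ge(1-2\delta)x_v$, by (10).

This proves (12).

Normalize the two label measures at $v$, and let $U$ be uniform on $(0,1]$. Couple the $U$-quantile of the entering measure with the quantile of the leaving measure at $U-4\delta$, taken modulo $1$. By (12), the leaving label exceeds the entering label with probability at most $4\delta$.

We now generate a labeled route. At the origin or after a rest day, choose the next arc in proportion to $x$, and draw its label, if it has one, from its measure. At a service activity, draw the leaving label from the coupling, conditional on the entering label. Then choose a leaving arc in proportion to the mass it gives that label. By induction along the acyclic graph, each arc $e$ is used with probability $x_e$, and each arc-label pair with probability equal to its mass.

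Cancel every activity whose leaving label exceeds its entering label. Activity $v$ remains with probability between $(1-4\delta)x_v$ and $x_v$. Along a remaining block $v_1,\dots,v_k$ the labels do not increase, so
$$t_{v_k}+1-p\le\text{label leaving }v_k\le\text{label entering }v_1\le s_{v_1}.$$
The block therefore spans at most $p$ days, and the result is a roster. Finally, $1/(1-4\delta)\le1+\varepsilon$. □

## 6. Conclusions

In this work the limit of linear-size tightening has been determined for the working days constraint, in the single-employee setting of §2. The implicit treatment of Cappanera and Gallo extends from covers of two activities to covers of three, and lowers the worst-case gap from $3/2$ to $4/3$. No formulation of linear size attains a smaller constant. For every fixed gap strictly between $1$ and $4/3$, the worst-case number of inequalities needed per arc is unbounded in $p$, but grows more slowly than every positive power of $p$.

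Theorem 1 applies directly at practical values of $p$. Theorems 2 and 3 are asymptotic, and no computational claim is made for them. The lower bound concerns formulations chosen before the weights and the fixed arcs. It therefore limits the total pool of cuts, and not the number generated for one objective.

Two questions remain open. The first is the exact threshold for the root gap, which lies between $5/4$ and $4/3$. The second is whether a gap of $1+\varepsilon$ can be reached with polylogarithmically many inequalities per arc.
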